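\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{sublemma}[lemma]{Sublemma}
\newtheorem{proposition}{Proposition}
\newtheorem{open-problem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\tII}{\mathrm{II}}
\newcommand{\tIII}{\mathrm{III}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Does Every Sample Count?\\ On the Optimal Worst-Case Revenue of\\ Pricing from Samples of a Regular Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
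\maketitle

\begin{abstract}
A seller posts a price after seeing $n$ independent samples from her buyer's value distribution. Babaioff, Gonczarowski, Mansour, and Moran asked whether a second sample is really better than one, and showed that for deterministic pricing from a regular distribution it is. We answer the corresponding question for every sample size. Over atomless regular distributions, the best worst-case fraction of the optimal revenue attainable from $n+1$ samples exceeds the best fraction attainable from $n$ samples, for every $n\ge1$. The gap is at least $c\,n^{-C}$ for absolute constants $c,C>0$, though our $C$ is very large. The same holds for monotone-hazard-rate distributions and for each class of $\lambda$-regular distributions in between. On all of these classes, randomization has no value once there are two samples, so a deterministic seller with $n+1$ samples outperforms every randomized seller with $n$. These results concern the best pricing algorithm, rather than Empirical Revenue Maximization. They depend on the class: on a simple irregular family, every other sample is worthless.
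\end{abstract}

\section{Introduction}

A seller who knows the distribution of her buyer's value can do no better than to post a well-chosen price \citep{Myerson81}. When she has only $n$ samples from this distribution, she needs a \emph{pricing algorithm}, which maps the samples to a price. Such an algorithm is usually judged by its \emph{guarantee}: the fraction of the optimal revenue that it earns in expectation, in the worst case over a class of distributions. The standard class is that of regular distributions.

A good deal is known when $n$ is either one or very large. Posting a single sample as the price guarantees one half \citep{DRY10}. No deterministic use of one sample does better \citep{HMR15}, although a randomized one does \citep{FILS15}. For large $n$, the best guarantee is $1-\Theta(n^{-1/3})$ \citep{DRY10,HMR15,JTWZ26}. \citet{BGMM18} began the study of the range in between by asking whether a second sample helps at all. They proved that Empirical Revenue Maximization (ERM) guarantees more than $0.509$ from two samples, which was the first separation between two samples and one for deterministic algorithms. They left open whether the guarantee of ERM keeps increasing, and observed that even the step from two samples to three appeared out of reach of their method.

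We ask this question about the samples themselves, allowing the seller to use them in the best possible way. Let $\alpha_n$ be the supremum of the guarantees of all algorithms that use $n$ samples. Since a sample can be ignored, $\alpha_{n+1}\ge\alpha_n$. \emph{Is this inequality always strict?} The asymptotic results show that it is strict infinitely often, but they are consistent with plateaus whose length is proportional to~$n$. Comparing the two numbers directly is difficult, since for regular distributions neither $\alpha_n$ nor an optimal algorithm is known even for $n=1$. One may hope instead for a general principle by which more data is always strictly better. Three problems show how far such a principle goes.

\paragraph{Problem 1: On every family of distributions, does an extra sample raise the best guarantee, as long as it is below $1$?} \textbf{No.} There is a family of two irregular distributions on which $2k$ samples are exactly as good as $2k-1$, for every $k$.

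\paragraph{Problem 2: Can an extra sample always be used to improve a given algorithm on some distribution while hurting it on none?} \textbf{No}, already for the algorithm that posts its single sample. A two-sample algorithm that does at least as well on every distribution of positive values, regular or not, earns exactly the same revenue on each of them.

\paragraph{Problem 3: Can two extra samples be used in this way?} \textbf{Yes.} Two extra samples strictly improve any algorithm on every distribution (with finite optimal revenue) under which the revenue of its price is not almost surely constant, and they hurt it on none. One of them generates a rival price, and the other decides between the rivals.

\medskip
Thus one extra sample can be defeated by parity, and a proof that it helps must use the structure of the class. Our main result is that it helps on all of the standard classes. For $\lambda\in[0,1]$, let $\FF_\lambda$ be the class of atomless $\lambda$-regular distributions. Here $\FF_1$ is the class of atomless regular distributions, as in \citet{BGMM18}, and $\FF_0$ is the class of atomless monotone-hazard-rate (MHR) distributions. Write $\alpha_n(\lambda)$ for the best guarantee on $\FF_\lambda$, and $\alpha_n^{\det}(\lambda)$ for the best guarantee of a deterministic algorithm.

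\begin{theorem}[See Theorems~\ref{t:strict} and~\ref{t:det}]\label{t:intro}
There are absolute constants $c,C>0$ such that for every $\lambda\in[0,1]$ and every $n\ge1$,
\[\alpha^{\det}_{n+1}(\lambda)\;=\;\alpha_{n+1}(\lambda)\;\ge\;\alpha_n(\lambda)+c\,n^{-C}.\]
\end{theorem}

For regular distributions and $n=1$, the strict inequality follows from the bounds of \citet{DZ20} and \citet{ABB22}. We know of no earlier proof of it for any particular $n\ge2$. Our proof never estimates $\alpha_n$ with any precision. It takes an algorithm for $n$ samples as a black box, and turns it into one for $n+1$ samples with a better guarantee. The theorem makes no claim about ERM.

The proof gives $C=5404$, which we have not tried to optimize. For regular distributions $C$ cannot be smaller than $4/3$, because the increments from $n$ onward sum to $\Theta(n^{-1/3})$. The true marginal value of a sample remains to be determined.

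\begin{open-problem}
Is $\alpha_{n+1}(1)-\alpha_n(1)=\Theta(n^{-4/3})$?
\end{open-problem}

Section~\ref{s:prelim} sets up the model, and Section~\ref{s:three} treats the three problems above. Section~\ref{s:main} states the main result and reduces it to three lemmas. The remaining proofs are in Sections~\ref{s:low}--\ref{s:det}, with one calculation and some standard facts in the appendices.

\subsection{Further Related Work}

\citet{DZ20} raised the two-sample guarantee for regular distributions to $0.558$. \citet{ABB22} obtained numerical bounds for regular and MHR distributions, including an upper bound of about $0.511$ on $\alpha_1(1)$ and lower bounds for small numbers of samples. \citet{KLN26} take the buyer's mean value as the benchmark in place of the optimal revenue. Against that benchmark they find the best guarantee for MHR distributions exactly, and it is strictly increasing in $n$.

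Pricing from $n$ samples is the same problem as selling a digital good to $n+1$ i.i.d.\ bidders, each of whom is offered a price computed from the other bids. Theorem~\ref{t:intro} therefore also shows that on $\FF_\lambda$, the best prior-independent guarantee of such auctions increases with every added bidder.

A separate line of work fixes the distribution and follows one algorithm as $n$ grows. \citet{HKMV26} study the convergence rates of such learning curves for pricing, and \citet{BDKMMS22} construct classifiers whose learning curves are monotone. These works do not address whether the optimal worst-case performance improves at each step.

Several of our tools are borrowed. The parity effect behind Problem~1 is familiar from majority voting and from minimax-regret treatment choice \citep{Stoye09}. Shifting probability between two actions in proportion to their realized payoffs, so that the expected gain is a square, is an idea from imitation and reinforcement learning in economics \citep{Schlag98,BMS04}. The reduction to scale-equivariant algorithms is the Hunt--Stein argument, which \citet{ABB22} also apply to pricing. Replacing a seed by the fine digits of an atomless observation is in the tradition of \citet{DWW51} and \citet{AKRRW83}. What we need in addition is a single replacement that works uniformly over all regular distributions.

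\section{Preliminaries}\label{s:prelim}

\subsection{Model and Notation}

\paragraph{Distributions and Revenues}
The buyer's value is drawn from a distribution $F$ on $(0,\infty)$. The \emph{quantile} of a price $p$ is $q(p)=\Pr_{v\sim F}[v\ge p]$, and its revenue is $R(p)=p\,q(p)$. The optimal revenue is $\OPT(F)=\sup_pR(p)$, which we assume to be finite. For $\lambda\in[0,1]$, the class $\FF_\lambda$ consists of the distributions having a density $f$ for which $f/q^{1+\lambda}$ is nondecreasing on $\{p:q(p)>0\}$ \citep{SS19}. For such $F$, let $v(u)$ be the value whose quantile is $u\in(0,1)$, and let $r(u)=u\,v(u)$ be the \emph{revenue curve}, extended continuously to $[0,1]$. The condition for $\lambda=1$ says that $1/q$ is convex where it is finite, or equivalently that $r$ is concave.

\paragraph{Pricing Algorithms}
An $n$-sample algorithm $A$ is a Borel map from $n$ values and a uniformly random seed in $[0,1]$ to a price. It is \emph{deterministic} if it ignores the seed. We write $P$ for the price that it posts on $n$ independent samples from $F$, and $\Rev(A,F)=\E[R(P)]$. Its \emph{guarantee} on a class is the infimum of $\Rev(A,F)/\OPT(F)$ over that class. When an algorithm receives an extra sample, we call this sample $w$.

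\subsection{Additional Notation}

We often use logarithmic coordinates. For $F\in\FF_\lambda$ put
\[Q(x)=q(e^x),\qquad \rho(x)=R(e^x),\qquad \Gamma(x)=1/Q(x),\]
and let $g=-Q'$ be the density of the logarithm of a sample. The next two lemmas are standard, and are proved in Appendix~\ref{s:aux}.

\begin{lemma}\label{l:facts}
Let $F\in\FF_\lambda$.
\begin{enumerate}
\item $\FF_\lambda\subseteq\FF_1$. The class $\FF_\lambda$ is closed under scaling, under conditioning on an interval of positive probability, and under replacing $q$ by $q^\gamma$ for $\gamma\ge1$.
\item $R$ is continuous, and $R(p')\ge\min\{R(p),R(p'')\}$ whenever $p\le p'\le p''$. If $\OPT(F)=1$, then $r(u)\ge\min\{u,1-u\}$, $\int_0^1r\ge\frac12$, and $1-p\le q(p)\le1/p$.
\item $\Gamma$ is convex where it is finite, and $g=Q^2\Gamma'$. For $x<z$ with $Q(z)>0$,
\begin{equation}\label{e:density}
g(x)\le\frac{Q(x)-Q(z)}{(z-x)\,Q(z)}.
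\end{equation}
\end{enumerate}
\end{lemma}

An algorithm is \emph{equivariant} if its prices are positive and, for each seed, multiplying all samples by a constant multiplies the price by that constant. To analyze an equivariant algorithm, we may normalize $\OPT(F)=1$.

\begin{lemma}\label{l:equi}
$\alpha_n(\lambda)$ is the supremum of the guarantees of the equivariant $n$-sample algorithms.
\end{lemma}

\begin{definition}[Neighboring price]
Draw $i$ uniformly from $\{0,\dots,n\}$. If $i=0$, redraw the seed of $A$, and otherwise replace its $i$th sample by $w$. The resulting price $P'$ is the \emph{neighbor} of $P$.
\end{definition}

The two prices have the same distribution. The Efron--Stein inequality \citep{ES81,Steele86}, applied to the $n+1$ independent inputs of $A$, states that for every bounded Borel function $\phi$,
\begin{equation}\label{e:es}
\E\bigl[(\phi(P)-\phi(P'))^2\bigr]\ge\frac{2}{n+1}\Var\phi(P).
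\end{equation}

\subsection{Two Crude Bounds}

We use only two facts about the size of $\alpha_n(\lambda)$.

\begin{theorem}[\citealp{FILS15}]\label{t:fils}
Some randomized single-sample algorithm guarantees $\frac12+5\cdot10^{-9}$ on regular distributions.
\end{theorem}

\begin{lemma}\label{l:upper}
$\alpha_n(\lambda)\le1-1/(60n^2)$.
\end{lemma}

\begin{proof}
The uniform distribution on $[0,s]$ is MHR, and a price $p$ loses a fraction $\min\{1,(2p/s-1)^2\}$ of its optimal revenue. For every $p$, the losses for $s=1$ and $s=1+1/n$ sum to at least $1/(16n^2)$. The law of $n$ samples for the latter $s$ is at least $1/e$ times the law for the former. So any guarantee $\alpha$ satisfies $(1+e)(1-\alpha)\ge1/(16n^2)$.
\end{proof}

\section{Two Negative Results and a Positive One}\label{s:three}

In this section only, distributions may be irregular and may have atoms.

\begin{proposition}\label{p:parity}
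There is a family of two distributions on which, for every $k\ge1$, the best guarantees from $2k-1$ and from $2k$ samples are equal, and are less than $1$.
\end{proposition}

\begin{proof}
Let the value be $5/2$ with probability $1/5$ or $4/5$, and $1$ otherwise. Only the prices $1$ and $5/2$ need be considered. Each is optimal for one distribution and earns half of the optimum on the other. So the best guarantee is $1$ minus half the minimax error probability of identifying the distribution. The majority vote of the first $2k-1$ samples has the same positive error probability under both distributions. It also minimizes the average error among all tests that use $2k$ samples, since it selects the likelier distribution whenever the two likelihoods differ. Hence it is minimax for both sample sizes.
\end{proof}

\begin{proposition}\label{p:pointwise}
Let $A$ post its single sample. If a two-sample algorithm $B$ has $\Rev(B,F)\ge\Rev(A,F)$ for every $F$, then equality holds for every $F$.
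\end{proposition}

\begin{proof}
We may assume that $B$ first permutes its samples at random. Point masses force $B$ to post $s$ on the input $(s,s)$. Fix $s<t$, and let $F_x$ have mass $x$ at $t$ and mass $1-x$ at $s$. For $x=s/t$, the prices $s$ and $t$ are the only optimal ones, and $A$ earns the optimum. So on the input $(s,t)$, the algorithm $B$ posts $t$ with some probability $\theta$ and $s$ otherwise. For general $x$,
\[\Rev(B,F_x)-\Rev(A,F_x)=(tx-s)\,x(1-x)\,(2\theta-1).\]
The first factor changes sign, so $\theta=\frac12$. Thus $B$ posts one of its samples chosen uniformly at random.
\end{proof}

\begin{proposition}\label{p:two}
For every $n$-sample algorithm $A$ there is an $(n+2)$-sample algorithm $B$ such that $\Rev(B,F)\ge\Rev(A,F)$ for every $F$, with strict inequality unless $R(P)$ is almost surely constant.
\end{proposition}

\begin{proof}
Use one extra sample to form the neighbor $P'$, and let $z$ be the other. Post $P$ with probability
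\[\frac12+\frac{P\,\one[z\ge P]-P'\,\one[z\ge P']}{2\max\{P,P'\}},\]
and post $P'$ otherwise (with $0/0=0$). Averaging over $z$ gives
\[\Rev(B,F)=\Rev(A,F)+\E\left[\frac{(R(P)-R(P'))^2}{2\max\{P,P'\}}\right].\]
The claim about strictness follows from \eqref{e:es}.
\end{proof}

\section{Main Result}\label{s:main}

Theorem~\ref{t:intro} is the combination of the following two statements.

\begin{theorem}\label{t:strict}
There are absolute constants $c,C>0$ such that $\alpha_{n+1}(\lambda)\ge\alpha_n(\lambda)+c\,n^{-C}$ for all $n\ge1$ and $\lambda\in[0,1]$.
\end{theorem}

\begin{theorem}\label{t:det}
Let $n\ge2$ and $\delta>0$. For every $n$-sample algorithm $A$ there is a deterministic $n$-sample algorithm $B$ with $\Rev(B,F)\ge\Rev(A,F)-\delta\OPT(F)$ for all $F\in\FF_1$. In particular, $\alpha_n^{\det}(\lambda)=\alpha_n(\lambda)$ for all $\lambda\in[0,1]$.
\end{theorem}

Theorem~\ref{t:det} is proved in Section~\ref{s:det}. To prove Theorem~\ref{t:strict}, fix $n$, $\lambda$, and an equivariant $n$-sample algorithm $A$ whose guarantee on $\FF_\lambda$ is $\alpha\ge\frac12+10^{-9}$. By Lemma~\ref{l:equi} and Theorem~\ref{t:fils}, $\alpha$ can be taken arbitrarily close to $\alpha_n(\lambda)$. Set
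\[\eta=c_0n^{-7},\qquad \tau=\eta^3,\]
where $c_0$ is a sufficiently small absolute constant. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $c_0$. Every algorithm that we build from $A$ is equivariant, so from now until the end of Section~\ref{s:rest}, \emph{$F$ denotes a distribution in $\FF_\lambda$ with $\OPT(F)=1$.}

Let $p_*$ be the smallest price with $R(p_*)=1-\tau$. By Lemma~\ref{l:facts}, $R$ is nondecreasing on $[0,p_*]$. Let $V$ be the $j$th highest of the $n$ samples, where
\[j=1\ \text{ if }n\le2,\qquad j=2\ \text{ if }n\ge3.\]
We sort distributions according to the mistakes that $A$ makes on them.

\begin{definition}[Types]
The price $P$ is \emph{tiny} if $P\le\tau^2/4$. It is \emph{low} if $\tau^2/4<P<p_*$ and $P\le e^{-\tau}V$. The distribution $F$ is of \emph{type I} if $\Pr[P\text{ is tiny}]\ge\tau$, of \emph{type II} if $\Pr[P\text{ is low}]\ge\tau$, and of \emph{type III} if it is of neither type.
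\end{definition}

For each type we design an $(n+1)$-sample algorithm that beats $\alpha$ on that type. The seller does not know the type, so she draws one of the three algorithms at random. This succeeds because the first two algorithms lose far less on the other types than they gain on their own. Their gains can then pay for the losses of the third.

\subsection{Tiny Prices (Type I)}

\begin{lemma}\label{l:tiny}
There is an $(n+1)$-sample algorithm $A_\tI$ such that for every $F$,
\[\tfrac4\tau\bigl(\Rev(A_\tI,F)-\alpha\bigr)\ge\one[F\text{ is of type I}]-4\tau.\]
\end{lemma}

\begin{proof}
Post $w$ if $P\le\tau^2w$, and post $P$ otherwise. The revenue given up by abandoning $P$ is $\E[R(P)\,q(P/\tau^2)]\le\tau^2$, since $R(P)\le P$ and $q(p)\le1/p$. Whenever $P$ is tiny and $w\ge\frac14$, we post $w$. Moreover, $\E\bigl[R(w)\one[w\ge\frac14]\bigr]\ge\int_0^1r-\frac14\ge\frac14$. Hence $\Rev(A_\tI,F)\ge\alpha+\frac14\Pr[P\text{ is tiny}]-\tau^2$.
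\end{proof}

\subsection{Low Prices (Type II)}

\begin{lemma}\label{l:low}
There are an $(n+1)$-sample algorithm $A_\tII$ and a number $W>0$, the latter depending only on $n$ and $c_0$, such that for every $F$,
\[W\bigl(\Rev(A_\tII,F)-\alpha\bigr)\ge\one[F\text{ is of type II}]-\tau.\]
If $n\ge3$, then $W\le2\tau^{-256}$.
\end{lemma}

This lemma, proved in Section~\ref{s:low}, is the heart of the argument. The position of $w$ relative to $P$ is a noisy signal of the slope of $R$ at $P$, so it is natural to nudge the price slightly in the indicated direction. The expected gain is the square of a difference of revenues, plus a term that measures the curvature of $R$. The latter can be negative and much larger than the square. For example, $A$ may use a tight cluster of samples as a landmark, and hit a corner of $R$ exactly.

We cancel the curvature term rather than bound it. Suppose that we \emph{bend} the samples by raising them to a power slightly above or below $1$, run $A$, and undo the bend on its price. We show that this preserves the guarantee up to a second-order error, although bending does not preserve regularity. We also show that $A$ can hardly detect the bend. Undoing the bend therefore displaces the price just as the nudge does, and the guarantee survives even after paying for this displacement. By sometimes declining to undo the bend, we recover the curvature term.

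\subsection{Neither Tiny nor Low Prices (Type III)}

\begin{lemma}\label{l:rest}
There is an $(n+1)$-sample algorithm $A_\tIII$ such that $\Rev(A_\tIII,F)\ge\alpha+\eta$ for every $F$ of type III.
\end{lemma}

The algorithm $A_\tIII$ posts the lower of $P$ and its neighbor $P'$. On a distribution of type III, the price of $A$ is almost always near-optimal or too high. The lower of two prices is then the better one, and no further sample is needed to decide between them. What must be excluded is that $R(P)$ is concentrated at $\alpha$. We show in Section~\ref{s:rest} that $A$ would then violate its guarantee on a nearby distribution.

\subsection{Completing the Proof of Theorem~\ref{t:strict}}

\begin{proof}[Proof of Theorem~\ref{t:strict}]
Run $A_\tI$, $A_\tII$, or $A_\tIII$ with probabilities proportional to $8/\tau$, $2W$, and $1$. Consider
\[\tfrac8\tau\bigl(\Rev(A_\tI,F)-\alpha\bigr)+2W\bigl(\Rev(A_\tII,F)-\alpha\bigr)+\bigl(\Rev(A_\tIII,F)-\alpha\bigr).\]
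The last term is always at least $-1$. By Lemmas~\ref{l:tiny}--\ref{l:rest}, the sum is at least $1-10\tau$ on types I and II, and at least $\eta-10\tau$ on type III. Both bounds exceed $\eta/2$. So the mixture guarantees
\[\alpha+\frac{\eta}{2\,(8/\tau+2W+1)}.\]
For $n\ge3$ the increment is at least $\eta\tau^{257}=c_0^{772}n^{-5404}$. For $n\le2$ it is a positive absolute constant. It does not depend on $A$, so we may let $\alpha$ tend to $\alpha_n(\lambda)$.
\end{proof}

\section{Low Prices: Proof of Lemma~\ref{l:low}}\label{s:low}

Fix $0<\eps\le\tau^{120}$, and put $k=e^\eps$ and $L=\log(1/\eps)$. For a vector $X$ of logarithms of samples, let $a(X)$ be the logarithm of the price posted by $A$, with the seed suppressed. Equivariance says that $a(X+t)=a(X)+t$, where the scalar $t$ is added to each coordinate.

Let $\hat F$ be $F$ conditioned on the interval $I=[v(1-\eps^4),v(\eps^4)]$. By Lemma~\ref{l:facts}, $I\subseteq[\eps^4,\eps^{-4}]$. The functions $q,R,Q,\rho,\Gamma,g$ continue to refer to $F$.

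\subsection{Dilations Are Hard to Detect}

The density of a regular distribution can have arbitrarily sharp peaks, so even a small shift of the samples may be easy to detect. A small dilation centered at the highest sample is not.

\begin{sublemma}\label{l:dilate}
Let $X$ consist of the logarithms $x_i$ of $N$ independent samples from $\hat F$, and let $m=\max_ix_i$. For $K\in[1,k^2]$ put $X'=m+(X-m)/K$, and let $\delta(m)=50\eps L/\rho(m)$.
\begin{enumerate}
\item $1\le Q(x_i)/Q(x_i')\le1+\delta(m)$ for every $i$.
\item Conditioned on $m$, the total variation distance between $X$ and $X'$ is at most $3N\delta(m)$.
\item $\E[\delta(m)]$ and $\E[e^m\delta(m)]$ are both $O(N\eps L^2)$.
\end{enumerate}
\end{sublemma}

\begin{proof}
Let $x<m$ be a coordinate of $X$, let $x'$ be its image, and put $z=\min\{m,x+1\}$. Since $0\le x'-x\le2\eps(m-x)$ and $m-x\le8L$, we have $x'-x\le16\eps L\,(z-x)$. Convexity gives $\Gamma(x')\le\Gamma(x)+16\eps L\,\Gamma(z)$. Also $\rho(z)\ge\min\{\rho(x),\rho(m)\}$ and $\rho\le1$, so
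\[\Gamma(z)/\Gamma(x)=e^{z-x}\rho(x)/\rho(z)\le e/\rho(m).\]
Part~1 follows.

Condition on $m$ and on the index attaining it. The other coordinates are independent, with density proportional to $g$ on the part of $\log I$ below $m$. As $g=Q^2\Gamma'$ and $\Gamma'$ is nondecreasing, Part~1 gives $g(x')\ge g(x)/(1+\delta(m))^2$. So the density of a contracted coordinate is everywhere at most $K(1+\delta(m))^2$ times the original density. The distance in each coordinate is thus at most $2\eps+2\delta(m)\le3\delta(m)$, which proves Part~2.

Finally, $U=Q(m)$ has density at most $2N$ on $[\eps^4,1-\eps^4]$. Part~3 follows from $1/\rho(m)\le1/\min\{U,1-U\}$ and $e^m/\rho(m)=1/U$.
\end{proof}

For $\sigma\in\{+1,-1\}$ and any vector $X$ with maximum $m$, write $X^\sigma=m+k^\sigma(X-m)$. We abbreviate the two signs to $+$ and $-$. The maps $X\mapsto X^+$ and $X\mapsto X^-$ are inverse bijections, and $F$ is within total variation distance $2\eps^4$ of $\hat F$. Hence if $X$ consists of the logarithms of $n$ samples from $F$ itself, then for both signs
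\begin{equation}\label{e:tv}
d_{\mathrm{TV}}(X,X^\sigma)=O(n^2\eps L^2).
\end{equation}

\subsection{Bending Preserves the Guarantee to Second Order}

Let $A^\sigma$ be the $n$-sample algorithm whose log-price is $z_\sigma(X)=a(k^\sigma X)/k^\sigma$. It is equivariant.

\begin{sublemma}\label{l:bend}
$\frac12\bigl(\Rev(A^+,F)+\Rev(A^-,F)\bigr)\ge\alpha-O(n^3\eps^2L^4)$.
\end{sublemma}

\begin{proof}
The bent samples need not come from $\FF_\lambda$. We repair this by a small reweighting, and then show that the first-order effects of the two reweightings cancel.

\emph{Step 1: a nearby distribution in the class.} Write $I=[t_-,t_+]$ and $\kappa=f/q^{1+\lambda}$. For $|\theta|\le\eps$ let $T_\theta(t)=t^{e^\theta}$, and let $q_\theta$ be the solution on $I$ of
\begin{equation}\label{e:ode}
-q_\theta'=T_\theta'\,\kappa\,q_\theta^{1+\lambda},\qquad q_\theta(t_-)=q(t_-).
\end{equation}
Thus $q_0=q$. The measure on $I$ with density $-q_\theta'$ has density
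\[\Lambda_\theta=T_\theta'\cdot(q_\theta/q)^{1+\lambda}\]
with respect to $F$. Its image under $T_\theta$ has, at the point $T_\theta(t)$, density $\kappa(t)q_\theta(t)^{1+\lambda}$ and tail mass $q_\theta(t)-q_\theta(t_+)$. Both $\kappa$ and $q_\theta/(q_\theta-q_\theta(t_+))$ are nondecreasing. So this image, once normalized, is a distribution $F_\theta\in\FF_\lambda$.

In Appendix~\ref{s:calc} we check that on $I$,
\begin{equation}\label{e:score}
\log\Lambda_\theta=\theta\ell+O(\eps^2L^4),\qquad |\ell|=O(L^2),\qquad |\ell'(t)|\le\frac1t+O(L^2)\frac{f(t)}{q(t)},
\end{equation}
for a function $\ell$ that does not depend on $\theta$.

\emph{Step 2: the guarantee on $F_{\pm\eps}$.} Let $p_0$ maximize $R$ on $[0,v(\eps^2)]$. Concavity of $r$ gives $R(p_0)\ge1-\eps^2$. As $p_0\le\eps^{-2}$, this price earns at least $1-3\eps^2$ under $\hat F$.

Let $N=n+1$, and let $t_0,\dots,t_n$ be independent draws from $\hat F$, where $t_0$ plays the role of the buyer's value. Let $p_\sigma$ be the price of $A^\sigma$ on $t_1,\dots,t_n$. For $\theta=\sigma\eps$, the price of $A$ on $T_\theta(t_1),\dots,T_\theta(t_n)$ is $T_\theta(p_\sigma)$. On $F_\theta$, the algorithm $A$ earns at least $\alpha$ times the revenue of the price $T_\theta(p_0)$. That is,
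\begin{equation}\label{e:guarantee}
\E\Bigl[\prod_{i=0}^n\Lambda_\theta(t_i)\cdot\Bigl(T_\theta(p_\sigma)\one[t_0\ge p_\sigma]-\alpha\,T_\theta(p_0)\one[t_0\ge p_0]\Bigr)\Bigr]\ge0.
\end{equation}
Put $s=\sum_{i=0}^n\ell(t_i)$. By \eqref{e:score}, uniformly over $0<p\le\eps^{-4}$,
\[T_\theta(p)\prod_{i=0}^n\Lambda_\theta(t_i)=p+\theta\,p\,(\log p+s)+O\bigl(N^2\eps^2L^4(1+p)\bigr).\]
For any price $p$ independent of $t_0$ we have $\E\bigl[(1+p)\one[t_0\ge p]\bigr]\le3$. Substitute the expansion into \eqref{e:guarantee} and average over $\sigma$. The first-order terms involving $p_0$ cancel, leaving
\begin{equation}\label{e:avg}
\tfrac12\sum_\sigma\Rev(A^\sigma,\hat F)+\tfrac\eps2\,\E[\Psi_+-\Psi_-]\ge\alpha-O(N^2\eps^2L^4),
\end{equation}
where $\Psi_\sigma=p_\sigma(\log p_\sigma+s)\,\one[t_0\ge p_\sigma]$.

\emph{Step 3: the remaining first-order terms.} Regard $\Psi_\sigma$ and $z_\sigma$ as functions of $X=(\log t_0,\dots,\log t_n)$, with $z_\sigma$ ignoring coordinate $0$. Let $m$ be the maximum of all $N$ coordinates, and put $X'=m+(X-m)/k^2$. A sale requires $z_\sigma\le m$, and $|m|\le4L$, so $|\Psi_\sigma|=O(NL^2e^m)$. Parts~2 and~3 of Sublemma~\ref{l:dilate} give
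\[\bigl|\E[\Psi_+(X)]-\E[\Psi_+(X')]\bigr|=O(N^3\eps L^4).\]
By equivariance, $z_-(X)=m+k\,a((X-m)/k)$ and $z_+(X')=m+a((X-m)/k)/k$. Therefore
\[z_+(X')=m+(z_-(X)-m)/k^2,\]
so the log-price undergoes the same contraction as the buyer's log-value. Hence $\Psi_+(X')$ and $\Psi_-(X)$ have the same sale indicator.

Suppose that there is a sale, and let $d=m-z_-(X)\ge0$. The two log-prices differ by at most $2\eps d$, and both lie in $[m-d,m-d/2]$. On this interval, the derivative of $y\mapsto e^y(y+s)$ is $O\bigl(e^{m-d/2}(NL^2+d)\bigr)$. By \eqref{e:score} and Part~1 of Sublemma~\ref{l:dilate}, passing from $X$ to $X'$ changes $s$ by $O(NL^2\delta(m))$. Since $\eps\le\delta(m)$, these estimates give
\[|\Psi_+(X')-\Psi_-(X)|=O\bigl(NL^2e^m\delta(m)\bigr),\]
whose expectation is $O(N^2\eps L^4)$. Altogether $|\E[\Psi_+-\Psi_-]|=O(N^3\eps L^4)$. The claim now follows from \eqref{e:avg}, because $\Rev(A^\sigma,F)\ge\Rev(A^\sigma,\hat F)-O(n\eps^4)$.
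\end{proof}

\subsection{Two Algorithms Whose Curvature Terms Cancel}

Consider a run of $A$ on a vector of $n$ log-values, with maximum $m$, with $j$th highest entry $m_j$, and with log-price $y$. Call the run \emph{active} if
\[m-1/\tau\le y\le m_j-\tau.\]
For any run define $y_\sigma=m+k^{-\sigma}(y-m)$. For an active run define also
\[h=y-y_-,\qquad b=e^h-1,\qquad \varphi_\sigma=b\,Q(y)\bigl(\rho(y_\sigma)-\rho(y)\bigr).\]
For an inactive run let $\varphi_\sigma=0$. In an active run, $0<y_+-y\le h$ and $\eps\tau\le h\le2\eps/\tau$. Hence $h\le b\le\mu$, where $\mu=4\eps/\tau$. From here on, $X$ is the vector of logarithms of $n$ samples from $F$, and $\varphi_\sigma(\cdot)$ denotes the value of $\varphi_\sigma$ on the indicated input. We describe two $(n+1)$-sample algorithms by their log-prices.

\paragraph{The nudge $\mathcal N_\eps$.} Run $A$ on $X$. If the run is active and $y_-\le\log w<y$, post $y_-$. If it is active and $\log w\ge y$, post $y_+$ with probability $b$. In all remaining cases, post $y$.

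In an active run, the price moves up with probability $b\,Q(y)$ and down with probability
\[Q(y_-)-Q(y)=b\,Q(y)+e^{-y_-}\bigl(\rho(y_-)-\rho(y)\bigr).\]
It follows that
\begin{equation}\label{e:nudge}
\Rev(\mathcal N_\eps,F)=\Rev(A,F)+\mathcal E+\sum_\sigma\E[\varphi_\sigma(X)],
\end{equation}
where
\[\mathcal E=\E\bigl[\one[\text{active}]\,e^{-y_-}(\rho(y)-\rho(y_-))^2\bigr]\ge0.\]

\paragraph{The hybrid $\mathcal H_\eps$.} Draw a uniform sign $\sigma$, and run $A$ on $X^\sigma$. If this run is active and $\log w\ge y$, post $y$ with probability $b/\mu$. In all remaining cases, post $y_\sigma$.

By equivariance, the value of $y_\sigma$ in this run is $z_\sigma(X)$. It follows that
\begin{equation}\label{e:hybrid}
\Rev(\mathcal H_\eps,F)=\tfrac12\sum_\sigma\Bigl(\Rev(A^\sigma,F)-\tfrac1\mu\E[\varphi_\sigma(X^\sigma)]\Bigr).
\end{equation}

The curvature terms in \eqref{e:nudge} and \eqref{e:hybrid} have opposite signs, and they would cancel exactly if $X^\sigma$ were distributed as $X$. To control the discrepancy, define from the unbent samples $X$
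\[g^*=\sup\{g(x):x\le m_j-\tau/2\},\qquad Z_\eps=\E\bigl[\min\{1,\mu g^*\}\,\one[\mu g^*\ge\eps^{1/4}]\bigr].\]

\begin{sublemma}\label{l:cancel}
Let $G_\eps=\eps^{-2}\bigl(\Rev(\mathcal N_\eps,F)-\alpha+2\mu(\Rev(\mathcal H_\eps,F)-\alpha)\bigr)$. Then
\[G_\eps\ge\mathcal E/\eps^2-\tau^{18}-O(1/\tau)\cdot Z_\eps/\eps.\]
\end{sublemma}

\begin{proof}
Suppose that the run on $X^\sigma$ is active. The $j$th highest entry of $X^\sigma$ is then within $1/\tau$ of $m$, and so it is within $2\eps/\tau$ of the $j$th highest entry $m_j$ of $X$. Thus $y$ and $y_\sigma$ are at most $m_j-\tau/2$. The same is true in an active run on $X$. In either run,
\[Q(y)\,|\rho(y_\sigma)-\rho(y)|\le|1-e^{y-y_\sigma}|\,\rho(y_\sigma)+\rho(y)\,|Q(y_\sigma)-Q(y)|\le\mu+\min\{1,\mu g^*\}.\]
So $|\varphi_\sigma(X)|$ and $|\varphi_\sigma(X^\sigma)|$ are both at most $\mu\,(\mu+\min\{1,\mu g^*\})$.

Clip $\varphi_\sigma$ to the interval $[-2\mu\eps^{1/4},2\mu\eps^{1/4}]$. As $\mu\le\eps^{1/4}$, this changes each of $\E[\varphi_\sigma(X)]$ and $\E[\varphi_\sigma(X^\sigma)]$ by at most $\mu Z_\eps$. Applying \eqref{e:tv} to the clipped function gives
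\[\bigl|\E[\varphi_\sigma(X)]-\E[\varphi_\sigma(X^\sigma)]\bigr|\le O(\mu n^2\eps^{5/4}L^2)+2\mu Z_\eps.\]
Combining this with \eqref{e:nudge}, \eqref{e:hybrid}, and Sublemma~\ref{l:bend}, we get
\[\eps^2G_\eps\ge\mathcal E-O(\mu)\,(n^3\eps^{6/5}+Z_\eps).\]
Finally, $\mu=4\eps/\tau$ and $O(n^3\eps^{1/5}/\tau)=O(n^3\tau^{23})\le\tau^{18}$.
\end{proof}

\begin{sublemma}\label{l:energy}
If $F$ is of type II, then $\mathcal E\ge\eps^2\tau^{16}$.
\end{sublemma}

\begin{proof}
Some sample exceeds $2n/\tau$ with probability at most $\tau/2$. So with probability at least $\tau/2$, the price $P$ is low and all samples are at most $2n/\tau$. On this event the run is active, $P\le\tau^{-2}$, and $R(P)\ge R(\tau^2/4)\ge\tau^2/8$.

Let $p=e^{y_-}$ and $D=R(P)-R(p)$. We claim that $D\ge\tau(q(p)-q(P))$. This is clear if $q(P)=1$. Otherwise $q(p_*)<1$, and the concave curve $r$ falls from its maximum $1$ to $1-\tau$ at the quantile $q(p_*)$. Its slope to the right of $q(p_*)$ is therefore at most $-\tau$. Since $R(P)=r(q(P))$ and $R(p)\le r(q(p))$, the claim follows. Consequently
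\[(1-e^{-h})R(P)=D+p\,(q(p)-q(P))\le2\tau^{-3}D.\]
As $1-e^{-h}\ge\eps\tau/2$, we obtain $D\ge\eps\tau^6/32$. Hence $\mathcal E\ge\frac\tau2\cdot\tau^2\cdot(\eps\tau^6/32)^2\ge\eps^2\tau^{16}$.
\end{proof}

\subsection{Choosing the Step Size}

It remains to make $Z_\eps$ much smaller than $\eps$. A sharp peak of the density well below $m_j$ requires $j$ samples to land in the thin tail above that peak. This is rare enough when $j=2$. When $j=1$ it is borderline, and we average over many step sizes.

\begin{proof}[Proof of Lemma~\ref{l:low}]
Put $t=4g^*/\tau$. This random variable does not depend on $\eps$, and
\[Z_\eps/\eps=\E\bigl[\min\{1/\eps,t\}\,\one[t\ge\eps^{-3/4}]\bigr].\]

\emph{The case $n\ge3$.} Here $j=2$, and we take $\eps=\tau^{120}$. By \eqref{e:density}, $g^*\le2/(\tau Q(m_2))$. The quantiles of the samples are independent and uniform, so $\Pr[Q(m_2)\le u]\le(nu)^2$. Therefore
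\[Z_\eps/\eps\le\eps^{-1}\bigl(8n\eps^{3/4}/\tau^2\bigr)^2=64n^2\tau^{56}.\]
Sublemmas~\ref{l:cancel} and~\ref{l:energy} now give $\tau^{-16}G_\eps\ge\one[F\text{ is of type II}]-\tau$. Let $A_\tII$ mix $\mathcal N_\eps$ and $\mathcal H_\eps$ in the proportion $1:2\mu$, and let $W=(1+2\mu)\eps^{-2}\tau^{-16}\le2\tau^{-256}$.

\emph{The case $n\le2$.} Here $j=1$. Let $x_l=l\tau/4$ for integers $l$. If $x\in[x_l,x_{l+1})$ and $x\le m-\tau/2$, then $m\ge x_{l+2}$, and \eqref{e:density} applies with $z=x_{l+2}$. Summing over those $l$ with $Q(x_{l+2})>0$,
\[\E[g^*]\le\sum_l\Pr[m\ge x_{l+2}]\,\frac{Q(x_l)-Q(x_{l+2})}{(\tau/4)\,Q(x_{l+2})}\le\frac{4n}\tau\sum_l\bigl(Q(x_l)-Q(x_{l+2})\bigr)\le\frac{8n}\tau.\]
Let $\eps_1=\tau^{120}$ and $\eps_{i+1}=\eps_i^2$, and use the first $M=\lceil\tau^{-22}\rceil$ of these step sizes. For every $t\ge0$,
\[\sum_{i=1}^M\min\{1/\eps_i,t\}\,\one[t\ge\eps_i^{-3/4}]\le3t.\]
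Indeed, the last nonzero term is at most $t$. Each earlier term is at most $1/\eps_i=\eps_{i+1}^{-1/2}\le t$, and the numbers $1/\eps_i$ grow by a factor of at least $2$ at each step.

So the average of $Z_{\eps_i}/\eps_i$ over $i\le M$ is at most $96n/(M\tau^2)\le96n\tau^{20}$. By Sublemmas~\ref{l:cancel} and~\ref{l:energy}, the average of $\tau^{-16}G_{\eps_i}$ is at least $\one[F\text{ is of type II}]-\tau$. This average is a combination of the terms $\Rev(\mathcal N_{\eps_i},F)-\alpha$ and $\Rev(\mathcal H_{\eps_i},F)-\alpha$, with positive coefficients that depend only on $\tau$. Let $W$ be the sum of the coefficients, and let $A_\tII$ be the corresponding mixture.
\end{proof}

\section{Neither Tiny nor Low Prices: Proof of Lemma~\ref{l:rest}}\label{s:rest}

Throughout this section $F$ is of type III. Call a price \emph{high} if it is at least $e^{-\tau}p_*$.

\begin{sublemma}\label{l:high}
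$\Pr[P\text{ is not high}]=O(n^2\eta^2)$.
\end{sublemma}

\begin{proof}
Let $\pi=1-q(p_*)$. We first show that $\pi^n=O(n\tau)$, and we may assume that $\pi>0$. Let $F_1$ be $F$ conditioned on $[0,p_*]$, with value function $v_1$. Let $F_2$ be $F_1$ conditioned on its quantiles in $[u_1,u_2]$, where
\[[u_1,u_2]=\begin{cases}[32/n,\,1]&\text{if }n\ge128,\\ [\frac12,\,\frac{1+\beta}2]\ \text{ with }\beta=10^{-10}&\text{if }n<128.\end{cases}\]
Both distributions are in $\FF_\lambda$. The length $d=u_2-u_1$ satisfies $d^n=\Omega(1)$. Let $H=v_1(u_1)/\OPT(F_2)$ be the ratio between the highest value of $F_2$ and its optimal revenue.

If $n\ge128$, then $v_1(u_1)\le\frac n{32}\OPT(F_1)$ and $\OPT(F_2)\ge\frac14v_1(\frac12)\ge\frac14\OPT(F_1)$, so $H\le n/8$. If $n<128$, then concavity of the revenue curve of $F_1$ gives $\OPT(F_2)\ge v_1(u_2)\ge\frac{1-\beta}{1+\beta}v_1(u_1)$. Note that $j/(n+1)\le\frac12$ for all $n$. In both cases, then,
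\[H=O(n)\qquad\text{and}\qquad H\cdot\frac j{n+1}\le\frac12+2\beta.\]

Now run $A$ on samples from $F_2$, keeping the meanings that ``tiny'' and ``low'' have for $F$. The likelihood ratio of these samples with respect to $F$ is at most $(\pi d)^{-n}$. So $P$ is tiny or low with probability at most $2\tau/(\pi d)^n$. Otherwise $P>e^{-\tau}V$, because $V\le p_*$.

Since $R$ is nondecreasing on $[0,p_*]$, we have $q(e^{-\tau}V)\le e^\tau q(V)$. So the interval $[e^{-\tau}V,V]$ has mass at most $2\tau/(\pi d)$ under $F_2$. The quantile of $V$ under $F_2$ has mean $j/(n+1)$, and a sale brings at most $v_1(u_1)$. The guarantee of $A$ on $F_2$ therefore implies
\[\tfrac12+10^{-9}\le\alpha\le H\Bigl(\frac j{n+1}+\frac{2\tau}{\pi d}\Bigr)+\frac{2\tau}{(\pi d)^n}\le\tfrac12+2\beta+O(n\tau/\pi^n).\]
Hence $\pi^n=O(n\tau)$.

Return to samples from $F$. If $j=1$, then $\Pr[V<p_*]=\pi^n$. If $j=2$, then $n\ge3$ and $\Pr[V<p_*]\le n\pi^{n-1}\le n(\pi^n)^{2/3}$. In either case this probability is $O(n^2\tau^{2/3})=O(n^2\eta^2)$. Finally, if $V\ge p_*$, then a price that is not high is tiny or low.
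\end{proof}

Let $\bar R(p)=\sup_{p'\ge p}R(p')$, a nonincreasing function with $\bar R\ge R$. For a high price $p$,
\begin{equation}\label{e:envelope}
R(p)\ge\bar R(p)-2\tau.
\end{equation}
Indeed, if $p\le p_*$, then $R(p)\ge e^{-\tau}R(p_*)\ge1-2\tau$. If $p>p_*$, then by Lemma~\ref{l:facts} either $R(p)=\bar R(p)$ or $R(p)\ge R(p_*)=1-\tau$.

Put $Y=\bar R(P)\in[0,1]$, and note that $\E[Y]\ge\alpha$.

\begin{sublemma}\label{l:spread}
$\E[Y]-\alpha+\Var(Y)/(n+1)=\Omega(n^{-7})$.
\end{sublemma}

\begin{proof}
Let $\tilde F\in\FF_\lambda$ have quantile function $q^{1+1/n}$. The likelihood ratio of $n$ samples from $\tilde F$ with respect to $F$ is at most $(1+1/n)^n\le e$. A price $p$ earns $R(p)q(p)^{1/n}$ under $\tilde F$, so $\OPT(\tilde F)\ge(1-\tau)q(p_*)^{1/n}$. If $p$ is high, then $q(p)/q(p_*)\le e^\tau R(p)/(1-\tau)$. A high price thus earns at most a fraction $\bar R(p)^{1+1/n}+O(\tau)$ of $\OPT(\tilde F)$.

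Write $\tilde\E$ for expectation over samples from $\tilde F$. The guarantee of $A$ on $\tilde F$ and Sublemma~\ref{l:high} give $\alpha\le\tilde\E[Y^{1+1/n}]+O(n^2\eta^2)$. The map $x\mapsto x^{1+1/n}$ is $2$-Lipschitz on $[0,1]$, and $\tilde\E\,|Y-\E[Y]|\le e\sqrt{\Var Y}$. Hence
\[\alpha\le\alpha^{1+1/n}+2(\E[Y]-\alpha)+2e\sqrt{\Var Y}+O(n^2\eta^2).\]
On the other hand, by Lemma~\ref{l:upper},
\[\alpha-\alpha^{1+1/n}\ge\alpha(1-\alpha)/n\ge1/(120n^3).\]
So for small $c_0$, at least one of $\E[Y]-\alpha$ and $\sqrt{\Var Y}$ is $\Omega(n^{-3})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rest}]
Let $A_\tIII$ post $\min\{P,P'\}$, and put $Y'=\bar R(P')$. Since $\bar R$ is nonincreasing, $\bar R(\min\{P,P'\})=\max\{Y,Y'\}$. Using $|Y-Y'|\ge(Y-Y')^2$ and \eqref{e:es},
\[\E[\max\{Y,Y'\}]=\E[Y]+\tfrac12\E|Y-Y'|\ge\E[Y]+\frac{\Var Y}{n+1}.\]
By Sublemma~\ref{l:high}, both prices are high except with probability $O(n^2\eta^2)$. Together with \eqref{e:envelope} and Sublemma~\ref{l:spread}, this gives
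\[\Rev(A_\tIII,F)\ge\alpha+\Omega(n^{-7})-O(n^2\eta^2).\]
The right-hand side is at least $\alpha+\eta$ when $c_0$ is small enough.
\end{proof}

\section{Samples in Place of a Seed: Proof of Theorem~\ref{t:det}}\label{s:det}

We extract a seed from the gap between two samples, while leaving both samples usable.

\begin{proof}[Proof of Theorem~\ref{t:det}]
Fix a small $\eps>0$, let $K=1+\eps$, and partition $(0,\infty)$ into the cells $[K^l,K^{l+1})$ for integers $l$. Let $M$ be the higher of the first two samples and let $d$ be their gap, which is almost surely positive. Write the relative position of $d$ within its cell in binary, and split its odd and even digits into two numbers $t,\xi\in[0,1]$. Let $d'$ be the point at relative position $t$ in the same cell. The algorithm $B$ replaces the lower of the two samples by $M-d'$, and runs $A$ with the seed $\xi$. If $d=0$ or $M-d'\le0$, it posts $0$.

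Fix $F\in\FF_1$. Condition on $M$ and on which sample attains it, and let $u=q(M)$. The gap has density $\gamma(d)=f(M-d)/(1-u)$, where $f$ vanishes on negative numbers. Let $\bar\gamma$ be obtained by averaging $\gamma$ over each cell. If $d$ had density $\bar\gamma$, then $d'$ would also have density $\bar\gamma$, and $\xi$ would be uniform and independent of it. So the law of $(d',\xi)$ is within total variation distance $2\,d_{\mathrm{TV}}(\gamma,\bar\gamma)$ of the law of a true gap together with an independent seed.

The function $G=1/q$ is convex and at least $1$ on $(-\infty,M]$. So for $d_2/K^2\le d_1\le d_2$,
\[G(M-d_1)\le G(M-d_2)+(1-d_1/d_2)\,G(M)\le(1+2\eps/u)\,G(M-d_2).\]
As $f=G'/G^2$ and $G'$ is nondecreasing, this gives $\gamma(d_1)\ge\gamma(d_2)/(1+2\eps/u)^2$. The cell containing $d$ lies within $[d/K,Kd]$. Taking $d_2=Kd$, we see that both $\gamma(d)$ and $\bar\gamma(d)$ are at least $\gamma(Kd)/(1+2\eps/u)^2$. Integrating over $d$,
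\[d_{\mathrm{TV}}(\gamma,\bar\gamma)\le1-\frac1{K(1+2\eps/u)^2}\le\frac{5\eps}u.\]
Since $u$ is the minimum of two independent uniform variables, $\E[\min\{1,5\eps/u\}]\le7\sqrt\eps$. The samples and seed that $B$ passes to $A$ are therefore within total variation distance $14\sqrt\eps$ of true ones. Hence $\Rev(B,F)\ge\Rev(A,F)-14\sqrt\eps\,\OPT(F)$, and we take $\eps\le(\delta/14)^2$.
\end{proof}

\appendix

\section{Calculation Omitted from the Proof of Sublemma~\ref{l:bend}}\label{s:calc}

We verify \eqref{e:score}. Below, $\partial$ denotes differentiation in $\theta$, and $t\in I$, so that $|\log t|\le4L$.

Since $\log T_\theta'(t)=\theta+(e^\theta-1)\log t$, both $\partial\log T'_\theta$ and $\partial^2\log T'_\theta$ are $O(L)$. Hence the integral $J_\theta(t)=\int_{t_-}^tT_\theta'\kappa$ satisfies
\[|\partial J_\theta|=O(L)\,J_\theta,\qquad|\partial^2J_\theta|=O(L^2)\,J_\theta.\]
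The solution of \eqref{e:ode} is $q_\theta=\Phi(J_\theta)$, where $\Phi$ is the positive decreasing function with $\Phi'=-\Phi^{1+\lambda}$ and $\Phi(0)=q(t_-)$. For every $J\ge0$,
\[J\,\Phi(J)^\lambda\le\int_0^J\Phi^\lambda\le\log\frac1{\Phi(J)}.\]
Therefore $\partial\log q_\theta=-q_\theta^\lambda\,\partial J_\theta$ has absolute value $O(L)\log(1/q_\theta)$. As $\log(1/q_0)\le4L$ and $\eps L\le1$, Gr\"onwall's inequality gives $\log(1/q_\theta)=O(L)$. Consequently
\[\partial\log q_\theta=O(L^2),\qquad\partial^2\log q_\theta=\lambda\,(q_\theta^\lambda\,\partial J_\theta)^2-q_\theta^\lambda\,\partial^2J_\theta=O(L^4).\]
Taylor's theorem now yields $\log\Lambda_\theta=\theta\ell+O(\eps^2L^4)$, with
\[\ell(t)=1+\log t-(1+\lambda)\,q(t)^\lambda\int_{t_-}^t(1+\log x)\,\kappa(x)\,dx=O(L^2).\]
The function $\ell$ is absolutely continuous. Differentiating it, and using $q^\lambda\kappa=f/q$ and $(q^\lambda)'=-\lambda q^\lambda f/q$, gives $|\ell'(t)|\le1/t+O(L^2)f(t)/q(t)$.\qed

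\section{Proofs of Lemmas~\ref{l:facts} and~\ref{l:equi}}\label{s:aux}

\begin{proof}[Proof of Lemma~\ref{l:facts}]
Let $\kappa=f/q^{1+\lambda}$. Then $f/q^2=\kappa\,q^{\lambda-1}$ is nondecreasing, so $F\in\FF_1$. Closure under scaling is immediate. Conditioning on an interval with right endpoint $t$ replaces $\kappa$ by zero to the left of the interval, and by a constant multiple of $\kappa\cdot(q/(q-q(t)))^{1+\lambda}$ on it. Replacing $q$ by $q^\gamma$ replaces $\kappa$ by $\gamma\kappa\,q^{-\lambda(\gamma-1)}$. These functions are nondecreasing, which proves Part~1.

For Part~2, $R$ is continuous because $F$ is atomless. It equals $p$ below the support, $r(q(p))$ on the support, and $0$ above it. Its unimodality thus follows from the concavity of $r$. A nonnegative concave function on $[0,1]$ with maximum $1$ is at least $\min\{u,1-u\}$, and has integral at least $\frac12$. In particular $v(u)\ge1-u$, which gives $q(p)\ge1-p$. The bound $q(p)\le1/p$ restates $R\le1$.

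For Part~3, $\Gamma$ is the composition of the convex nondecreasing function $1/q$ with the exponential, so it is convex. Taking $\Gamma'$ to be its right derivative,
\[g(x)=Q(x)^2\Gamma'(x)\le Q(x)^2\,\frac{\Gamma(z)-\Gamma(x)}{z-x}\le\frac{Q(x)-Q(z)}{(z-x)\,Q(z)}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:equi}]
Let $A$ have guarantee $\alpha$. We may assume that it posts its first sample $v_1$ in place of any zero price. Given the samples $S$, draw $U$ uniformly from $[-K,K]$, put $t=e^U/v_1$, and post $A(tS)/t$. This algorithm is equivariant, so it suffices to consider $F$ with $\OPT(F)=1$.

If $\log t$ were uniform on $[-K,K]$ and independent of $S$, then the revenue would be at least $\alpha$, since $\FF_\lambda$ is closed under scaling. Given $S$, the actual law of $\log t$ is within total variation distance $|\log v_1|/(2K)$ of this one. By Part~2 of Lemma~\ref{l:facts}, $\E|\log v_1|\le2$. So the new guarantee is at least $\alpha-1/K$, and $K$ is arbitrary.
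\end{proof}

\end{document}
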